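\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eF}{\overline{\mathbb{F}}}
\newcommand{\round}[1]{\lceil #1\rfloor}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\emin}{e_{\min}}
\newcommand{\emax}{e_{\max}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcJ}{\mathcal{J}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\rd}{rd}

\begin{document}
\title{On the Cost of Recovering Positions from Round-Off\\ in Floating-Point Transformers}
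\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under exact arithmetic, a transformer with no positional encoding and no causal mask cannot see the order of its tokens.
Park, Park, and Hwang showed that floating-point round-off reveals the order of distinct tokens, apart from the first two, but their networks have size exponential in the token dimension.
We determine how cheaply this information can be extracted.
With $p$ mantissa bits and sequence length $n\le2^{p+1}$, three attention layers of width quadratic in the token dimension tell each token its exact position.
For any fixed format, any length $n$, and any width $w$ above a fixed polynomial in the token dimension, the minimum depth for this task is $\Theta(1+\log n/\log\log(nw))$.
The upper bound holds even with two mantissa bits, far beyond the length at which floating-point sums saturate.
The lower bound holds even for guessing the parity of a position in a randomly ordered input, and even if causal masks are allowed.
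\end{abstract}

\section{Introduction}\label{sec:intro}
Self-attention treats its input as an unordered collection, so a transformer is normally told where its tokens are.
The usual way is a positional encoding \citep{vaswani}.
A causal mask can serve the same purpose: under exact arithmetic, one masked attention layer recovers absolute positions from a start token \citep{kazemnejad}.
With neither device, a real transformer is permutation equivariant \citep{yun}.

Finite precision changes this picture.
Transformers of constant precision, constant depth, and polynomial width can be simulated by constant-depth Boolean circuits of polynomial size \citep{li2024}.
For causally masked models without positional encoding, \citet{licotterell} and \citet{nowak} describe the recognizable languages under several numerical conventions, and \citet{guo} prove that the length of a long run of equal tokens is lost.
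In all of these works, the order is supplied by an encoding or a mask.

\citet{park2026} found a third source of order, namely the arithmetic itself.
Floating-point addition is not associative, and they use this to represent, with no encoding and no mask, every function of distinct tokens that commutes with swapping the first two positions.
However, their proof leaves open whether a network of reasonable size can use the effect.
If there are $N$ possible tokens, their order-detecting attention layer has dimension $3\binom N3$, which is exponential in the token dimension.
Their narrow variant instead spends at least one block on every possible input sequence.
They also show that attention sums saturate after $O(2^p)$ equal terms, where $p$ is the number of mantissa bits, so a single sum cannot count the predecessors of a token in a long sequence.
We know of no smaller construction in later work.

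\subsection{Contributions}
We keep the model of \citet{park2026} and ask the following.
\begin{itemize}
\item Can a small floating-point transformer turn round-off into positions?
\item How many layers does this take at a given width?
\end{itemize}
We answer the first question positively and the second up to a constant factor.

For $n\le2^{p+1}$ distinct tokens from a vocabulary of $N$ binary strings, three attention layers and width $O(\log^2N)$ suffice (Theorem~\ref{thm:short}).
For arbitrary $n$, we give a construction of depth
\begin{equation}\label{eq:D}
O(D(n,w)),\qquad\text{where}\quad D(n,w):=1+\frac{\log n}{\log\log(nw)},
\end{equation}
at every width $w$ above a fixed polynomial in the token dimension (Theorem~\ref{thm:long}).
We then prove that depth $\Omega(D(n,w))$ is necessary, even on random orderings (Theorem~\ref{thm:lower}).
Consequently, on distinct tokens, a binary positional encoding can be removed from a transformer at the price of $O(D(n,w))$ extra layers, and this price is optimal (Corollary~\ref{cor:remove}).

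The main new ingredient is an unmasked attention head that computes exact \emph{prefix} sums, together with a way of counting to $n$ in which every such sum stays in $\{0,1\}$.
Several other ingredients are borrowed.
Selecting keys through underflow appears in \citet{li2024}, and \citet{nowak} use terms that are lost in the softmax denominator but survive in the value sum.
The rate $\log n/\log\log n$ is familiar from prefix sums on parallel random-access machines \citep{colevishkin,beame}, although there the processors know their indices from the start.
We also use pointer jumping \citep{wyllie}, which \citet{sanford} implement in transformers, block-wise addition \citep{siu}, and perfect hash families \citep{fredman}.
The lower bound is a short reduction to the circuit simulation of \citet{li2024} and the influence bound of \citet{boppana}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} contains the theorems and the ideas behind them.
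Section~\ref{sec:discussion} treats positional encoding and the role of our assumptions.
Section~\ref{sec:proofs} derives the theorems from lemmas that are proved in the appendix, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Logarithms are in base two, and $[n]=\{1,\dots,n\}$.
An input is a matrix $X=[\bx_1,\dots,\bx_n]$, and ``token $i$'' means the $i$-th column at any point of the computation.
For a permutation $\pi$ of $[n]$, we write $\pi X=[\bx_{\pi(1)},\dots,\bx_{\pi(n)}]$.
The $s$-th coordinate of $\bx_i$ is $x_{i,s}$, and $\bit_t(a)$ is the coefficient of $2^t$ in the binary expansion of an integer $a\ge0$.
A binary string of length at most $b$ is encoded as a nonzero vector in $\{0,1\}^{b+1}$ by appending a one and then zeros.
A \emph{circuit} consists of NOT gates and of AND and OR gates with unbounded fan-in. Its size is its number of gates.

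\subsection{Floating-point arithmetic}\label{sec:float}
As in \citet{park2026}, a \emph{format} is a pair of integers $p,q$ with $2\le p\le2^{q-1}-3$.
Put $\emax=2^{q-1}-1$ and $\emin=1-\emax$.
The set $\F$ of finite floats consists of the normal numbers $\pm(1.m_1\cdots m_p)_2\,2^e$ with $\emin\le e\le\emax$ and the numbers $\pm(0.m_1\cdots m_p)_2\,2^{\emin}$.
Its least and greatest positive elements are $\omega=2^{\emin-p}$ and $\Omega=(2-2^{-p})2^{\emax}$.
Let $\eF=\F\cup\{\pm\infty,\mathrm{NaN}\}$.

We write $\round{\cdot}$ for rounding to nearest, with ties to even and overflow to $\pm\infty$.
The operations $\oplus,\ominus,\otimes,\oslash$ are the rounded arithmetic operations, with the IEEE~754 rules for non-finite arguments.
The functions $\rho=\round{\mathrm{ReLU}}$ and $\round{\exp}$ are correctly rounded and vanish at $-\infty$.
Every sum $\bigoplus$, including those inside matrix products, is evaluated from left to right.

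Since $\emin\le-p-1$ and $\emax\ge p+2$, the following facts hold in every format.
\begin{itemize}
\item[(F1)] We have $j2^e\in\F$ for all integers $|j|\le2^{p+1}$ and $-2p-1\le e\le1$. Floats of magnitude at least $2^{-p-1}$ are normal, and $\Omega\ge\frac74\cdot2^{p+2}$.
\item[(F2)] Rounding is monotone and odd. Inserting zero terms does not change a sum.
\item[(F3)] A sum of floats from $[0,1]$ lies between its largest term and $2^{p+1}$, because $2^{p+1}\oplus1=2^{p+1}$.
\end{itemize}

\subsection{Floating-point transformer}
The softmax $\sigma$ acts on each column $\mathbf s$ of a matrix by
\[
\sigma(\mathbf s)_j=\round{\exp}(s_j\ominus s_*)\oslash\Big(\bigoplus_{l=1}^n\round{\exp}(s_l\ominus s_*)\Big),\qquad s_*=\max_ls_l .
\]
A \emph{block} applies an attention layer and then a feed-forward layer to a $d\times n$ matrix:
\begin{align*}
\mathrm{AT}(X)&=X\oplus\Big(\bigoplus_{a=1}^hW_a^O\otimes\big((W_a^V\otimes X)\otimes\sigma((W_a^K\otimes X)^\top\otimes(W_a^Q\otimes X))\big)\Big),\\
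\mathrm{FF}(X)&=X\oplus\big(W_2\otimes\rho(W_1\otimes X\oplus\bb_1\one^\top)\oplus\bb_2\one^\top\big).
\end{align*}
Here $W_a^K,W_a^Q,W_a^V\in\F^{m\times d}$ and $W_1\in\F^{r\times d}$, and the other parameters are matrices and vectors over $\F$ of matching shapes.
A \emph{floating-point transformer} is a map
\[
f(X)=W_{\mathrm{out}}\otimes g(W_{\mathrm{in}}\otimes X\oplus\bb_{\mathrm{in}}\one^\top)\oplus\bb_{\mathrm{out}}\one^\top,\qquad X\in\F^{\din\times n},
\]
where $g$ is a composition of $L\ge1$ blocks.
Its \emph{depth} is $L$, and its \emph{width} is $\max\{h,m,r,d\}$.
It has no positional encoding and no mask.

\section{Main results}\label{sec:main}
Let $\Delta_n\subset\F^{\din\times n}$ be the set of matrices with pairwise distinct columns.
Every floating-point transformer gives equal outputs to equal tokens and commutes with swapping the first two positions \citep[Theorems~4 and~5]{park2026}.
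Hence we work on $\Delta_n$ and ask token $i$ to output $\max\{i,2\}$.
With $\ell=\lfloor\log n\rfloor+1$, let
\[
\pos_n:\Delta_n\to\{0,1\}^{\ell\times n}
\]
be the function whose $i$-th column is the binary expansion of $\max\{i,2\}$, least significant bit first.

\subsection{Three attention layers recover positions in short sequences}
We begin with the lengths at which every position is itself a float.

\begin{theorem}\label{thm:short}
There is an absolute constant $C$ such that, for every format and every $b\ge1$, some floating-point transformer $f$ of depth at most $C$ and width at most $Cb^2$ satisfies
\[
f(X)=[2,2,3,4,\dots,n]
\]
for all $2\le n\le2^{p+1}$ and all $X\in\{0,1\}^{b\times n}$ with distinct columns.
Only three of its attention layers have nonzero weights.
The same holds for all $X\in\Delta_n$ with width at most $C(b^2+|\F|\din)$, where $b=(p+q+1)\din$.
\end{theorem}

The bound $2^{p+1}$ equals $256$ for bfloat16, $2048$ for half precision, and $2^{24}$ for single precision.

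The idea is to let a token stop its own attention sum.
Token $i$ attends to itself and to tokens that carry tiny values.
The tiny values before position $i$ add up exactly.
The value of token $i$ is large, so all tiny values after it are absorbed.
The large value also erases the two lowest bits of the count.
We recover these bits from four copies of the sum, which the first two tokens start at four different offsets.
Section~\ref{sec:pf-short} gives the proof.

\subsection{Saturation does not prevent recovery in long sequences}
The next theorem has no restriction on the length. Recall $D(n,w)$ from \eqref{eq:D}.

\begin{theorem}\label{thm:long}
For every format, there is a constant $C$ with the following property.
Let $n\ge4$ and $\din\ge1$ be such that $\Delta_n\ne\emptyset$, and let $w\ge(2\din)^C$.
Then some floating-point transformer of width at most $w$ and depth at most $C\cdot D(n,w)$ equals $\pos_n$ on $\Delta_n$.
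\end{theorem}

For example, if $\din=O(\log n)$, then a network with polylogarithmically many parameters and depth $O(\log n/\log\log n)$ finds all $n$ positions.

In the proof, the tokens are divided into classes according to their contents, and each token knows how many members of its class precede it.
A token whose count is $a$ publishes the increments $\bit_t(a+1)-\bit_t(a)$.
Along a class, these increments telescope, so their prefix sums are the binary digits of the count and never leave $\{0,1\}$.
A token can therefore learn how many members of another class precede it, however large that number is.
It remains to merge the classes and add the counts quickly, which we do in Section~\ref{sec:pf-long}.

\subsection{The depth cannot be reduced}
Shallower networks cannot even tell odd positions from even ones.
We call a head \emph{causally masked} if, for query $i$, its maximum and its sums over keys run only over $j\le i$.

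\begin{theorem}\label{thm:lower}
For every format, there is a constant $C$ with the following property.
Let $n\ge4$ and $Z\in\F^{\din\times n}$, and let $f$ be a floating-point transformer of depth $L$ and width at most $w$.
For a uniformly random permutation $\pi$ and an independent uniformly random $i\in[n]$,
\[
\Pr\big[f(\pi Z)_{1,i}=(i\bmod2)\big]\le\frac12+\frac{(\log(nw))^{CL}}{\sqrt n}.
\]
This remains true if any of the heads are causally masked.
\end{theorem}

The proof is in Section~\ref{sec:pf-lower}.
If $f=\pos_n$ on $\Delta_n$ and $Z\in\Delta_n$, the probability is $1-1/n\ge3/4$.
This forces $\log n\le2CL\log\log(nw)+4$, and we obtain the following.

\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:long}, the minimum depth of a floating-point transformer of width at most $w$ that equals $\pos_n$ on $\Delta_n$ is $\Theta(D(n,w))$.
The implied constants depend only on the format.
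\end{corollary}

When $\din=O(\log n)$, the optimal depth is thus the same, up to a constant factor, from polylogarithmic to quasi-polynomial width.
Constant depth becomes possible exactly when $w\ge\exp(n^{\Omega(1)})$.
Moreover, allowing causally masked heads saves at most a constant factor over using round-off alone.

\section{Discussions}\label{sec:discussion}
\subsection{Removing positional encoding}
Our construction can be placed in front of any network that expects a binary positional encoding.

\begin{corollary}\label{cor:remove}
Under the assumptions of Theorem~\ref{thm:long}, let $g$ be a floating-point transformer with input dimension $\din+\ell$, depth $L$, and width at most $w$.
There is a floating-point transformer $f$ of depth $L+O(D(n,w))$ and width at most $2w$ such that
\[
f(X)=g\left(\begin{bmatrix}X\\ \pos_n(X)\end{bmatrix}\right)
\]
for every $X\in\Delta_n$ on which the evaluation of the right side involves only finite values.
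\end{corollary}

The proof is in Appendix~\ref{app:remove}.
The overhead is optimal by Theorem~\ref{thm:lower}, since a one-block $g$ can output its last $\ell$ input rows.
If all inputs begin with a fixed start token, that token can recognize itself and take the label $1$, so the first two positions are separated as well.

\subsection{Role of the assumptions}
Both constructions use left-to-right summation, and they let the scores of ignored keys overflow to $-\infty$.
Both features are part of the model of \citet{park2026}.
We make no claim about other summation orders.

The constant in Theorem~\ref{thm:lower} depends on the format.
Theorem~\ref{thm:short} shows that constant depth can suffice for outputting positions when $p$ grows like $\log n$.
We do not determine the optimal dependence on $p$ and $q$.
We also do not optimize the exponent in the condition $w\ge(2\din)^C$. Below this width, only our lower bound applies to long sequences.

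\section{Proofs}\label{sec:proofs}
All constructions follow the same conventions.
The input map copies $\bx_i$, sets one further coordinate to $1$, and sets the rest to $0$.
Each layer writes its results into \emph{fresh} coordinates, which are still zero, and changes nothing else.
All hidden states, neuron outputs, and head outputs will be finite.
By (F2), a weight row therefore ignores the coordinates where it is zero, and a layer with zero weights is the identity.

The \emph{cost} of a computation is its number of fresh coordinates and neurons plus the sum of the dimensions of its heads.
Costs add when computations are run one after another or side by side in the same layers.
After padding with zero weights, the width is at most $\din+1$ plus the total cost.
Implied constants are absolute unless we say otherwise.

\subsection{Proof of Theorem~\ref{thm:short}}\label{sec:pf-short}
The first lemma lets us treat tokens as binary strings. It is proved in Appendix~\ref{app:circuit}.

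\begin{lemma}\label{lem:circuit}
Every token can apply a circuit of depth $D$ and size $G$ to its stored bits, using $O(D)$ feed-forward layers and cost $O(G)$.
Every token can also compute an injective encoding $\F^{\din}\to\{0,1\}^{(p+q+1)\din}$ of its input, using $O(1)$ feed-forward layers and cost $O(|\F|\din)$.
\end{lemma}

For the rest of both constructions, $\bx_1,\dots,\bx_n\in\{0,1\}^b$ denote distinct strings stored by the tokens.
In particular, $\log n\le b$.
The next lemma, proved in Appendix~\ref{app:anchor}, locates the beginning of the sequence.

\begin{lemma}\label{lem:anchor}
Every token $i$ can learn whether $i\le2$, using $O(1)$ blocks, two attention layers, and cost $O(b^2)$.
The weights do not depend on $n$.
\end{lemma}

Once this is known, an unmasked head can compute prefix sums.
Suppose that every token $j$ stores a string $\mathbf g_j$ of $O(b)$ bits, called its \emph{group}, and an \emph{increment} $\delta_j\in\{-1,0,1\}$, given by two bits.
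Suppose also that a stored bit declares each token $j\ge3$ to be either a \emph{counter} or a \emph{reader}.
For a reader $i$, let $\mcC_i$ be the set of counters $j$ with $\mathbf g_j=\mathbf g_i$.

\begin{lemma}\label{lem:prefix}
Assume that $0\le\sum_{j\in\mcC_i,\,j<i'}\delta_j\le2^{p+1}-3$ for every reader $i$ and every $i'\le i$.
Using $O(1)$ blocks, one attention head, and cost $O(b)$, we can write
\[
S_i=\sum_{j\in\mcC_i,\ j<i}\delta_j
\]
at every reader $i$, and $0$ at every other token.
The weights do not depend on $n$.
\end{lemma}

The proof is in Appendix~\ref{app:prefix}.
To prove Theorem~\ref{thm:short}, apply Lemma~\ref{lem:anchor} and then run one copy of Lemma~\ref{lem:prefix} for each $(s,\beta)\in[b]\times\{0,1\}$, side by side.
In this copy, the group of $j$ consists of the first $s-1$ bits of $\bx_j$, the counters are the tokens $j\ge3$ with $x_{j,s}=\beta$, and all increments are $1$.
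The hypothesis holds because at most $n-3\le2^{p+1}-3$ counters precede a reader.

Let $3\le j<i$.
Then $j$ contributes to the output of $i$ in exactly one copy, namely the one in which $s$ is the first bit where $\bx_i$ and $\bx_j$ differ and $\beta=x_{j,s}$.
Hence the $2b$ outputs of token $i$ add up to $i-3$ if $i\ge3$, and to $0$ otherwise.
The output map adds these outputs, the indicator of $i\ge3$, and the bias $2$.
All partial sums are integers in $[0,2^{p+1}]$, so the result is exactly $\max\{i,2\}$.
The cost is $O(b^2)$, plus $O(|\F|\din)$ if the input has to be encoded. \qed

\subsection{Proof of Theorem~\ref{thm:long}}\label{sec:pf-long}
We need three further lemmas, proved in Appendices~\ref{app:shorten}--\ref{app:merge}.
The first one shortens very long tokens.

\begin{lemma}\label{lem:shorten}
If $b>4n^2$, the tokens can compute distinct strings of a common length at most $4n^2$, using $O(1)$ blocks and cost $b^{O(1)}$.
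\end{lemma}

The second one adds many integers in few layers.
In its narrow version, the tokens themselves hold a lookup table.

\begin{lemma}\label{lem:add}
Let $\kappa\ge1$ be an integer and $k=2^\kappa$.
Every token can add $M$ stored $\ell$-bit integers modulo $2^\ell$ in $O(1+(\log M)/\kappa)$ blocks, in either of two ways.
\begin{itemize}
\item \emph{Wide version.} The cost is $2^{k\kappa}(kMb)^{O(1)}$.
\item \emph{Narrow version.} If $2^{k\kappa}\le n$, the cost is $(Mb)^{O(1)}$, after a one-time preparation with $O(k\kappa)$ blocks and cost $b^{O(1)}$.
\end{itemize}
\end{lemma}

The third one merges classes.
A \emph{naming} assigns to each token $i$ a prefix $a_i$ of $\bx_i$, stored by that token, such that no name is a proper prefix of another name.

\begin{lemma}\label{lem:merge}
Let $K\ge4b^2$ be a power of two.
There is a list $\mcH$ of $(b+1)K$ maps $\{0,1\}^{b+1}\to\{0,1\}^{2\log K}$, linear modulo two, with the following property.
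Suppose that every token $i$ stores $\varphi(v)$ for all $\varphi\in\mcH$ and all prefixes $v$ of $\bx_i$.
Given a naming $(a_i)$ with $A$ different names, the tokens can compute a naming $(a_i')$ and labels $\lambda_i\in\{0,1\}^{2\log K}$, using $O(1)$ blocks and cost $K^{O(1)}$, such that
\begin{itemize}
\item $a_i=a_j$ if and only if $a_i'=a_j'$ and $\lambda_i=\lambda_j$;
\item there are at most $\max\{1,A/\sqrt K\}$ different new names.
\end{itemize}
\end{lemma}

\paragraph{Preparation.}
Encode the input by Lemma~\ref{lem:circuit}, and apply Lemma~\ref{lem:shorten} if necessary.
Now $b\le\min\{(p+q+1)\din,4n^2\}$.
This takes $O(1)$ blocks.
If the constant $C$ of the theorem is large enough in terms of the format, these steps and the $\din+1$ initial coordinates use at most half of the width $w$.

Let $k=2^\kappa$ with $2\le k\le n$ be a parameter to be chosen below.
Let $K$ be the least power of two with $K\ge\max\{4b^2,k\}$, so that $K\le128n^4\le n^8$.
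Apply Lemma~\ref{lem:anchor}, and compute the values $\varphi(v)$ required by Lemma~\ref{lem:merge}.
Each of their bits is the lowest bit of a sum of at most $b+1$ known bits.
Thus Lemma~\ref{lem:add} computes all of them side by side in $O((\log n)/\kappa)$ blocks.

\paragraph{One stage.}
We maintain a naming $(a_i)$ together with the binary expansion of
\[
n_i=|\{j:3\le j<i,\ a_j=a_i\}|
\]
at every token $i$.
Initially, $a_i=\bx_i$ and $n_i=0$.

A stage starts by applying Lemma~\ref{lem:merge}.
Every token $j$ then computes
\[
\delta_{j,t}=\bit_t(n_j+1)-\bit_t(n_j),\qquad0\le t<\ell,
\]
with a constant-depth circuit of size $O(\ell)$.
For each label $\lambda$ and each $t$, we run one copy of Lemma~\ref{lem:prefix}.
Its groups are the new names $a'_j$, its counters are the tokens $j\ge3$ with $\lambda_j=\lambda$, and its increments are $\delta_{j,t}$.

Consider a reader $i$ of this copy, that is, a token $i\ge3$ with $\lambda_i\ne\lambda$.
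By Lemma~\ref{lem:merge}, the set $\mcC_i$ is empty or consists of all tokens $j\ge3$ with one particular old name.
From left to right, its members therefore have $n_j=0,1,2,\dots$.
The sum of their first $c$ increments telescopes to
\[
\sum_{a=0}^{c-1}\big(\bit_t(a+1)-\bit_t(a)\big)=\bit_t(c)\in\{0,1\}.
\]
So the hypothesis of Lemma~\ref{lem:prefix} holds, and token $i$ obtains the $t$-th bit of
\[
c_{i,\lambda}=|\{j:3\le j<i,\ a'_j=a'_i,\ \lambda_j=\lambda\}|.
\]
In the copies where it is not a reader, it obtains zeros.
One application of Lemma~\ref{lem:add} with $M=K^2+1$ now gives the count for the new naming,
\[
n_i'=n_i+\sum_{\lambda\ne\lambda_i}c_{i,\lambda}.
\]

After $\lceil2\log n/\log K\rceil$ stages, all tokens have the same name, and so $n_i=i-3$ for $i\ge3$.
We add $3$ if $i\ge3$ and $2$ otherwise. The result is $\pos_n$.

\paragraph{Depth and cost.}
Since $\kappa\le\log K$, each stage takes $O((\log K)/\kappa)$ blocks.
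Since $\log K\le8\log n$, the total depth is $O((\log n)/\kappa)$, plus $O(k\kappa)$ if we use the narrow version of Lemma~\ref{lem:add}.
The numbers $b,\ell,k$ and the number of stages are all $O(K)$.
Hence there is an absolute constant $c_0\ge1$ such that the cost after encoding and shortening is at most $K^{c_0}$ with the narrow version, and at most $2^{k\kappa}K^{c_0}$ with the wide version.
We must make this cost at most $w/2$.
Put $c_1=16c_0+1$, and note that $k\kappa\le k^2/2$.

\emph{Case $w\ge n^{c_1}$.}
Use the wide version, and let $k$ be the largest power of two not exceeding $\min\{n,\sqrt{\log w}\}$.
Then $2^{k\kappa}\le\sqrt w$ and $K^{c_0}\le n^{8c_0}\le\sqrt w/2$, as required.
Moreover, $\kappa=\Omega(\min\{\log n,\log\log w\})$ and $nw\le w^2$, so the depth is $O(D(n,w))$.

\emph{Case $w<n^{c_1}$.}
We may take $C\ge4c_1$, and then $w\ge2^C$ implies $n>16$.
Use the narrow version with $\kappa=\lfloor\frac12\log\log n\rfloor\ge1$.
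Then $k\le\sqrt{\log n}$, so $2^{k\kappa}\le n$ and $K\le8b^2$.
The cost is at most $(8b^2)^{c_0}$, which is at most $w/2$ if $C$ is large enough.
The depth is
\[
O\Big(\frac{\log n}{\log\log n}+\sqrt{\log n}\,\log\log n\Big)=O\Big(\frac{\log n}{\log\log n}\Big).
\]
This is $O(D(n,w))$ because $nw\le n^{c_1+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}
We hide a parity computation in the order of the tokens.
Fix an ordering $\bz_0,\dots,\bz_{n-1}$ of the columns of $Z$.
For $\by\in\{0,1\}^{n-1}$, let $X(\by)$ list first the $\bz_j$ with $y_j=1$, then $\bz_0$, and then the $\bz_j$ with $y_j=0$, each part in increasing order of $j$.
The position of $\bz_0$ is $|\by|+1$, where $|\by|$ is the number of ones in $\by$.
Let $g(\by)\in\{0,1\}$ indicate whether $f(X(\by))_{1,|\by|+1}=1$.
The next lemma is proved in Appendix~\ref{app:simulate}.

\begin{lemma}\label{lem:simulate}
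There is a constant $c\ge1$, depending only on the format, such that $g$ is computed by a circuit of depth at most $cL$ and size at most $(Lnw)^c$.
The circuit has alternating layers of AND and OR gates, with negations only at the inputs.
This also holds with causally masked heads.
\end{lemma}

The \emph{total influence} of a Boolean function is the expected number of coordinates of a uniformly random input whose flip changes the value.
By \citet{boppana}, there is an absolute constant $c'$ such that a circuit of the above form with depth $D$ and size at most $S$, where $S\ge2$, has total influence at most $(c'\log S)^{D-1}$; see also \citet[Chapter~4]{odonnell}.

The theorem is trivial if $L\ge\log n$, so assume $L<\log n$.
Since $\log(nw)\ge2$, every function obtained from $g$ by fixing some inputs has total influence at most
\[
I:=(\log(nw))^{c''L},
\]
where $c''$ depends only on the format.
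View such a function of $\nu\ge1$ bits as a $\pm1$-valued function $G$.
Its total influence equals $\sum_T|T|\,\widehat G(T)^2\ge\nu\,\widehat G([\nu])^2$ \citep[Chapter~2]{odonnell}.
Hence, on a uniform input, it agrees with parity with probability at most $\frac12+\frac12\sqrt{I/\nu}$. The same bound holds for the complement of parity.

Now choose the ordering $\bz_0,\dots,\bz_{n-1}$ uniformly.
Independently, choose $\theta$ uniformly from $[0,1]$, and let the $y_j$ be independent bits with mean $\theta$.
Since
\begin{equation}\label{eq:beta}
\int_0^1\binom{n-1}{j}\theta^j(1-\theta)^{n-1-j}\,d\theta=\frac1n\qquad(0\le j<n),
\end{equation}
the position $i=|\by|+1$ is uniform on $[n]$.
Given $\by$, the matrix $X(\by)$ is a uniformly random reordering of $Z$.
So $(X(\by),i)$ has the distribution in the theorem.
The probability there is thus at most $\Pr[g(\by)\equiv|\by|+1\pmod2]$.

We may generate $\by$ from $\theta$ in two steps.
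First, declare each bit \emph{free} independently with probability $2\min\{\theta,1-\theta\}$, and set the other bits to $1$ if $\theta>1/2$ and to $0$ otherwise.
Then draw the free bits uniformly.
The variable $2\min\{\theta,1-\theta\}$ is uniform on $[0,1]$, so by \eqref{eq:beta} the number $\nu$ of free bits is uniform on $\{0,\dots,n-1\}$.
Conditioning on everything except the values of the free bits gives
\[
\Pr[g(\by)\equiv|\by|+1\!\!\pmod2]\le\frac12+\frac1{2n}\Big(1+\sum_{\nu=1}^{n-1}\sqrt{I/\nu}\Big)\le\frac12+2\sqrt{I/n}.
\]
This is the claimed bound with $C=c''+1$. \qed

\section{Conclusion}\label{sec:conclusion}
Round-off exposes the order of distinct tokens to networks whose width is only polynomial in the token dimension.
Three attention layers recover the positions as long as these are floats.
At all lengths, the optimal depth in a fixed format is $\Theta(1+\log n/\log\log(nw))$, and causal masks do not improve this rate.
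The dependence of the optimal depth on the format, the least sufficient width, and other summation orders remain open.

\begin{thebibliography}{99}
\bibitem[Barrington and Th\'erien(1988)]{barrington}
D.~A.~M. Barrington and D.~Th\'erien. Finite monoids and the fine structure of $NC^1$. \emph{Journal of the ACM}, 35(4), 1988.
\bibitem[Beame and H{\aa}stad(1989)]{beame}
P.~Beame and J.~H{\aa}stad. Optimal bounds for decision problems on the CRCW PRAM. \emph{Journal of the ACM}, 36(3), 1989.
\bibitem[Boppana(1997)]{boppana}
R.~B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Information Processing Letters}, 63(5), 1997.
\bibitem[Chandra et~al.(1985)]{chandra}
A.~K. Chandra, S.~Fortune, and R.~Lipton. Unbounded fan-in circuits and associative functions. \emph{Journal of Computer and System Sciences}, 30(2), 1985.
\bibitem[Cole and Vishkin(1989)]{colevishkin}
R.~Cole and U.~Vishkin. Faster optimal parallel prefix sums and list ranking. \emph{Information and Computation}, 81(3), 1989.
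\bibitem[Fredman and Koml\'os(1984)]{fredman}
M.~L. Fredman and J.~Koml\'os. On the size of separating systems and families of perfect hash functions. \emph{SIAM Journal on Algebraic and Discrete Methods}, 5(1), 1984.
\bibitem[Guo et~al.(2026)]{guo}
A.~Guo, T.~Huang, C.~Yang, and Z.~Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722, 2026.
\bibitem[Kazemnejad et~al.(2023)]{kazemnejad}
A.~Kazemnejad, I.~Padhi, K.~Natesan Ramamurthy, P.~Das, and S.~Reddy. The impact of positional encoding on length generalization in transformers. In \emph{NeurIPS}, 2023.
\bibitem[Li and Cotterell(2025)]{licotterell}
J.~Li and R.~Cotterell. Characterizing the expressivity of fixed-precision transformer language models. arXiv:2505.23623, 2025.
\bibitem[Li et~al.(2024)]{li2024}
Z.~Li, H.~Liu, D.~Zhou, and T.~Ma. Chain of thought empowers transformers to solve inherently serial problems. In \emph{ICLR}, 2024.
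\bibitem[Nowak et~al.(2026)]{nowak}
F.~Nowak, R.~Cotterell, and R.~Boumasmoud. A compositional theory of causally masked transformers. arXiv:2607.26988, 2026.
\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Park et~al.(2026)]{park2026}
S.~Park, Y.~Park, and G.~Hwang. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.
\bibitem[Sanford et~al.(2024)]{sanford}
C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. In \emph{ICML}, 2024.
\bibitem[Siu and Bruck(1990)]{siu}
K.-Y. Siu and J.~Bruck. Neural computation of arithmetic functions. \emph{Proceedings of the IEEE}, 78(10), 1990.
\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin. Attention is all you need. In \emph{NeurIPS}, 2017.
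\bibitem[Wyllie(1979)]{wyllie}
J.~C. Wyllie. \emph{The Complexity of Parallel Computations}. PhD thesis, Cornell University, 1979.
\bibitem[Yun et~al.(2020)]{yun}
C.~Yun, S.~Bhojanapalli, A.~S. Rawat, S.~Reddi, and S.~Kumar. Are transformers universal approximators of sequence-to-sequence functions? In \emph{ICLR}, 2020.
\end{thebibliography}

\appendix
\section{Additional definitions}
A \emph{rule} is a condition on a query $i$ and a key $j$ of the form
\[
\text{if }s_i=t_j=1,\text{ then }\by_i=\bz_j,
\]
where token $i$ stores the bit $s_i$ and the string $\by_i$, and token $j$ stores the bit $t_j$ and the string $\bz_j$.
Any of these may be constant.
A \emph{selection of length $m$} consists of at most three rules whose strings have at most $m$ bits.
We write $\mcJ_i$ for the set of keys that satisfy all of its rules for query $i$.

We call $s\in[b]$ a \emph{branching level} of token $i$ if some $\bx_j$ agrees with $\bx_i$ on the first $s-1$ bits and differs from it at bit $s$.
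Throughout the appendix, $u=2^{-p-2}$.
Floats have spacing $2u$ in $[1/2,1]$ and spacing $4u$ in $[1,2]$.

\section{Technical lemmas}
\begin{lemma}\label{lem:select}
Consider a selection of length $m$, stored bits $\gamma_j$, and a float $\zeta\ge0$.
Suppose that every $\mcJ_i$ contains a key $j$ with $\gamma_j=0$.
With $O(1)$ feed-forward layers and cost $O(m)$, we can set up a head in which the softmax numerator of key $j$ for query $i$ is $\round{\exp}(-\zeta\gamma_j)$ if $j\in\mcJ_i$, and $0$ otherwise.
If all $\gamma_j$ vanish, all keys in $\mcJ_i$ receive the same weight $\alpha_i\in[2^{-p-1},1]$. We then call the head \emph{uniform}.
\end{lemma}
\begin{proof}
For each rule, compute the bit vectors $s_i\cdot(\by_i,\one-\by_i)$ and $t_j\cdot(\one-\bz_j,\bz_j)$ by Lemma~\ref{lem:circuit}.
They have a common one exactly when the rule fails.
Put the first vector into the query, and $-\Omega$ times the second into the key.
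Add a coordinate with query $1$ and key $-\zeta\gamma_j$.

If $j\in\mcJ_i$, the score is $-\zeta\gamma_j$.
Otherwise, it is a sum of non-positive terms including $-\Omega$, so it equals $-\Omega$ or $-\infty$.
The maximum score is $0$.
Since $\Omega\ge2^{\emax}\ge2\emax$, we have $\exp(-\Omega)<2^{-\emax-p}=\omega/2$, and so $\round{\exp}(-\Omega)=0$.
In the uniform case, the denominator lies in $[1,2^{p+1}]$ by (F3).
\end{proof}

\begin{lemma}\label{lem:gather}
Consider a selection of length $m$ in which every $\mcJ_i$ is nonempty, and stored $m$-bit strings $\mathbf v_j$.
With one head, $O(1)$ blocks, and cost $O(m)$, every token $i$ can obtain the bitwise OR of the strings $\mathbf v_j$ with $j\in\mcJ_i$, and can test whether these strings are all equal.
\end{lemma}
\begin{proof}
Use a uniform head whose values are the bits of $\mathbf v_j$ and their complements.
By (F3), an output coordinate $o$ is zero if all selected values vanish, and lies in $[2^{-p-1},2^{p+1}]$ otherwise.
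Hence $2^{p+1}\otimes\rho((-o)\oplus2^{-p-1})$ is the NOR of the selected values.
The strings are all equal exactly when no bit takes both values.
\end{proof}

\begin{lemma}\label{lem:constants}
There are floats $\zeta,\xi,\Xi>0$ such that $\eta=\round{\exp}(-\zeta)$ and $\alpha=\eta\oslash2$ satisfy
\[
2\oplus\eta=2,\qquad\xi\otimes\alpha=u,\qquad\Xi\otimes\alpha=1+4u.
\]
\end{lemma}
\begin{proof}
Let $\zeta=\lfloor4(p+1)\ln2\rfloor/4$.
The integer $4\zeta$ equals $8$ for $p=2$ and is less than $3(p+1)\le2^{p+1}$ for $p\ge3$.
So $\zeta\in\F$ by (F1).
We have $2u\le\exp(-\zeta)\le2u\exp(1/4)<3u$.
The numbers $u,\frac32u,2u,3u$ are floats by (F1), so $\eta\in[2u,3u]$ and $\alpha=\mu u$ for a float $\mu\in[1,\frac32]$.
The gap above $2$ is $8u$, which gives $2\oplus\eta=2$.

As $y$ runs through the floats in $[\frac12,1]$, the exact product $\mu y$ rises from at most $\frac34$ to $\mu$, in steps of at most $3u$.
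Let $\xi$ be the first $y$ with $\mu y\ge1-u$.
Then
\[
u(1-u)\le\xi\alpha<u(1+2u).
\]
If $u$ is normal, the next float above it is $u(1+4u)$, the next float below it is at most $u(1-2u)$, and $u$ wins ties.
If $u$ is subnormal, then $\omega\ge8u^2$, so $|\xi\alpha-u|<\omega/2$.
In both cases, $\xi\otimes\alpha=u$.

If $\mu=1$, let $y'=1+4u$.
Otherwise $\mu\ge1+4u$, and we let $y'$ be the first $y$ with $\mu y>1+2u$.
In both cases, $1+2u<\mu y'\le1+5u$, so $\mu y'$ rounds to $1+4u$.
Take $\Xi=y'/u$, which is a float because $\emax\ge p+2$.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $m\ge1$, and let $K\ge2$ be a power of two.
There is a list of $mK$ maps $\{0,1\}^m\to\{0,1\}^{2\log K}$, linear modulo two, such that every set of at most $K$ vectors is mapped injectively by one of them.
\end{lemma}
\begin{proof}
A random linear map fails on a given set with probability at most $\binom K2K^{-2}<\frac12$.
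So $mK$ independent maps all fail on it with probability less than $2^{-mK}$.
There are at most $2^{mK}$ nonempty sets to consider, and a union bound finishes the proof.
\end{proof}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}
For bits $y_1,\dots,y_m$, the neuron $\rho((-y_1)\oplus\cdots\oplus(-y_m)\oplus1)$ computes their NOR, by (F2) and (F3).
A circuit of depth $D$ and size $G$ can be rewritten with $O(G)$ NOR gates and depth $O(D)$, by keeping the complement of every gate. Here the inputs that are used count as gates.
This proves the first claim.

Let $x$ be an input coordinate.
For each float $z\ge0$ and each sign, compute $y=\rho(\pm x\ominus z)$.
The argument cannot overflow to $+\infty$, so $y$ is finite.
Distinct floats differ by at least $\omega$, so $y=0$ exactly when $\pm x\le z$.
Hence $\rho((-y)\oplus\omega)$ is $\omega$ times the indicator of $\pm x\le z$.
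Multiplying by $2^{\emax}$ and then by $2^{p-1}$ turns $\omega$ into $1$ exactly.
These $O(|\F|)$ indicators determine $x$.
Since $|\F|\le2^{p+q+1}$, a constant-depth circuit with one AND gate for each float converts them into an injective $(p+q+1)$-bit code. \qed

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}
Call token $i$ a \emph{candidate} if, for every $s\in[b]$, at most one token $j<i$ has $x_{j,s}\ne x_{i,s}$.

\paragraph{Finding the candidates.}
For each $(s,\beta)\in[b]\times\{0,1\}$, use a uniform head with the rules ``if $x_{j,s}\ne\beta$, then $\bx_i=\bx_j$'' and ``if $x_{i,s}=\beta$, then $\bx_i=\bx_j$''.
Give token $j$ the two values $(-1,0)$ if $x_{j,s}=\beta$, and $(2^{p+2},2^{p+2})$ otherwise.
Let $(o,o')$ be the output at token $i$.
If $x_{i,s}=\beta$, then $\mcJ_i=\{i\}$ and $(o,o')=(-1,0)$.

Suppose that $x_{i,s}\ne\beta$, so that $\mcJ_i=\{i\}\cup\{j:x_{j,s}=\beta\}$.
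Write $\alpha=\alpha_i$ and $T=2^{p+2}\alpha$.
Then $T$ is a float in $[2,2^{p+2}]$, and $o'=T$.
The sum $o$ has the term $T$ at position $i$ and the term $-\alpha$ at every other selected position.
We claim that
\begin{equation}\label{eq:absorb}
T\ominus\alpha=T\qquad\text{and}\qquad T\ominus2\alpha<T.
\end{equation}
Let $2^e\le\alpha<2^{e+1}$.
If $\alpha>2^e$, the gap below $T$ is $2^{e+2}$, and $\alpha<2^{e+1}<2\alpha$.
If $\alpha=2^e$, the gap is $2\alpha$, and the power of two $T$ wins the tie.
This proves \eqref{eq:absorb}.

If at most one selected token precedes $i$, then \eqref{eq:absorb} gives $o=T$.
Otherwise, the partial sum before position $i$ is at most $-2\alpha$, and monotonicity gives $o<T$.
As $T\ge2$, this means $o\le T-2^{-p}$.
Also $o\ge-2^{p+1}$ by (F2) and (F3), so $o\ominus o'$ is finite by (F1).
In all cases, therefore,
\[
2^p\otimes\rho\big((o\ominus o')\oplus2^{-p}\big)
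\]
is the indicator that $x_{i,s}\ne\beta$ and at most one earlier token has $s$-th bit $\beta$.
Token $i$ is a candidate exactly when, for every $s$, one of its two indicators equals one.

\paragraph{Removing the false candidate.}
Tokens $1$ and $2$ are candidates.
If $i\ge3$ is a candidate, then at every bit, at most one of $\bx_1,\bx_2,\bx_3$ differs from $\bx_i$.
So $\bx_i$ is the bitwise majority of these three strings.
As the strings are distinct, there is at most one candidate $i^*\ge3$.

Call a candidate \emph{isolated} if there is a bit at which it differs from all other candidates.
If $i^*$ does not exist, then tokens $1$ and $2$ are isolated.
If $i^*$ exists, it agrees at every bit with token $1$ or token $2$, so it is not isolated.
At a bit where $\bx_1$ differs from $\bx_{i^*}$, the string $\bx_2$ must agree with $\bx_{i^*}$.
So token $1$ is isolated, and by symmetry so is token $2$.
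Thus the isolated candidates are exactly the first two tokens.

For each $s$, let every candidate select the candidates with its own $s$-th bit, and let every other token select all tokens.
By Lemma~\ref{lem:gather}, a candidate can test whether the selected strings are all equal, that is, whether it selected only itself.
This decides isolation in a second attention layer.
In total, we used $3b$ heads of cost $O(b)$ each. \qed

\subsection{Proof of Lemma~\ref{lem:prefix}}\label{app:prefix}
\paragraph{Weights.}
Use the following three rules: if $j$ is a counter, then $\mathbf g_i=\mathbf g_j$; if $j$ is a reader, then $\bx_i=\bx_j$; if $i$ is not a reader and $j\ge3$, then $0=1$.
They give $\mcJ_i=\{1,2,i\}\cup\mcC_i$ for a reader $i$, and $\mcJ_i=\{1,2\}$ for any other $i$.

Take $\zeta,\eta,\alpha,\xi,\Xi$ from Lemma~\ref{lem:constants}, and apply Lemma~\ref{lem:select} with $\gamma_j$ the indicator of $j\ge3$.
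Every softmax denominator starts with $1\oplus1=2$ and then absorbs all terms $\eta$.
So tokens $1$ and $2$ have weight exactly $\frac12$, and all other selected tokens have weight exactly $\alpha$.

\paragraph{Values.}
The head has four value coordinates, indexed by $a\in\{0,1,2,3\}$.
In coordinate $a$, tokens $1$ and $2$ have value $(2a-4)u$, a counter $j$ has value $\delta_j\xi$, and a reader has value $\Xi$.
These values are computed exactly from indicators of the cases, since at most one term is nonzero.
Let $o_a$ be the output at token $i$.
The first two terms of $o_a$ add up to $(2a-4)u$.
If $i$ is not a reader, this is the whole sum.

Let $i$ be a reader.
Each $j\in\mcC_i$ contributes exactly $\delta_ju$.
By hypothesis, every partial sum before position $i$ is $u$ times an integer in $[-4,2^{p+1}-1]$, so it is exact by (F1).
Position $i$ contributes $1+4u$, after which the partial sum is
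\[
\round{1+(S_i+2a)u}=1+4u\cdot\rd\Big(\frac{S_i+2a}4\Big).
\]
Here $\rd$ rounds to the nearest integer with ties to even, and we used $0\le S_i+2a\le2^{p+1}+3\le1/u$.

This partial sum lies in $[1,2]$, and all later terms are $0$ or $\pm u$.
None of them changes it.
Indeed, the neighboring floats are at distance at least $4u$, except below $1$, and there the tie $1-u$ rounds to $1$.
Hence $o_a=1+4u\rd((S_i+2a)/4)$.

\paragraph{Decoding.}
For every integer $S\ge0$,
\[
\sum_{a=0}^3\rd\Big(\frac{S+2a}4\Big)=S+3.
\]
Indeed, the left side is $0+0+1+2$ for $S=0$ and $0+1+1+2$ for $S=1$.
Increasing $S$ by two replaces the term $\rd(S/4)$ by $\rd(S/4+2)=\rd(S/4)+2$.

The neuron $\rho((2^p\otimes o_a)\ominus2^p)$ equals $\rd((S_i+2a)/4)$ at a reader, and $0$ at any other token.
We add these four neurons and subtract three times the indicator that $i$ is a reader.
All partial sums are integers in $[0,2^{p+1}]$, so the result is exactly $S_i$ at a reader and $0$ elsewhere. \qed

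\subsection{Proof of Lemma~\ref{lem:shorten}}\label{app:shorten}
Every token finds its branching levels with $b$ applications of Lemma~\ref{lem:gather}, run side by side.
For level $s$, it selects the tokens that share its first $s-1$ bits and tests whether their $s$-th bits are all equal.
One more application gives every token the union $\mcB$ of all branching levels.
The tree of prefixes of $\bx_1,\dots,\bx_n$ has $n-1$ nodes with two children, so $|\mcB|<n$.
Any two strings differ at some level in $\mcB$.

Let $K'$ be the least power of two with $K'\ge n$.
Applying Lemma~\ref{lem:hash} to unit vectors gives $bK'$ maps $[b]\to[K'^2]$, one of which is injective on $\mcB$.
Let $\varphi$ be the first such map. It is the same at all tokens.
Token $i$ computes the bits
\[
x'_{i,t}=\bigvee_{s\in\mcB,\ \varphi(s)=t}x_{i,s},\qquad t\in[K'^2].
\]
The new strings are distinct and have length $K'^2\le4n^2$.
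Testing injectivity on all pairs of levels, choosing $\varphi$, and computing these bits take a constant-depth circuit of size $b^{O(1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:add}}\label{app:add}
Two integers can be added by a constant-depth circuit of polynomial size: a carry enters a digit exactly when some lower digit generates one and all digits in between pass it on.

Let $\Sigma:\{0,1\}^{k\kappa}\to\{0,1\}^{2\kappa}$ be the function that adds $k$ integers of $\kappa$ bits.
To add $k$ integers of $\ell$ bits, write them in base $2^\kappa$ and apply $\Sigma$ in each digit position $t$.
This gives integers $\Sigma_t<2^{2\kappa}$, and the required sum is
\[
\sum_{t\text{ even}}\Sigma_t2^{t\kappa}+\sum_{t\text{ odd}}\Sigma_t2^{t\kappa}.
\]
Each of the two parts is a concatenation of bit strings.
So $k$ integers can be added by at most $\ell$ simultaneous evaluations of $\Sigma$ and one addition of two integers.
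A $k$-ary tree of height $\lceil(\log M)/\kappa\rceil$ then adds $M$ integers.
Since $\ell\le b+1$, it remains to evaluate $\Sigma$ in $O(1)$ blocks.

In the wide version, we use a circuit with one AND gate for each of the $2^{k\kappa}$ inputs of $\Sigma$.

In the narrow version, we have $k\kappa\le\log n\le b$.
Give the tokens \emph{ranks} $0,\dots,n-1$ according to the lexicographic order of their strings.
We show below how to mark the tokens of rank less than $2^{k\kappa}$ and tell them their ranks.
A marked token of rank $y\in\{0,1\}^{k\kappa}$ then computes $\Sigma(y)$ by $k-1$ successive additions.
From then on, any token can evaluate $\Sigma$ at any stored $y$ in $O(1)$ blocks and at cost $O(b)$: it selects the unique marked token of rank $y$ and applies Lemma~\ref{lem:gather}.

\paragraph{Predecessors.}
Every token finds its branching levels as in Appendix~\ref{app:shorten}.
Let $s$ be the largest branching level of $i$ with $x_{i,s}=1$, and call the first $s-1$ bits of $\bx_i$ its \emph{left tag}.
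This is the longest common prefix of $\bx_i$ and its lexicographic predecessor, and it exists unless the rank is $0$.
Define the \emph{right tag} in the same way with $x_{i,s}=0$. It is the longest common prefix with the successor.
A missing tag is encoded by the zero vector.

A string $v$ is the longest common prefix of at most one consecutive pair, namely the largest string extending $v0$ and the smallest string extending $v1$.
So the predecessor of $i$ is the unique token whose right tag equals the left tag of $i$.
By Lemma~\ref{lem:gather}, token $i$ can read its string.
The token of rank $0$ selects all tokens and ignores the result.

\paragraph{Pointer jumping.}
We maintain the following invariant for $t=0,\dots,k\kappa$.
The tokens of rank less than $2^t$ are marked and know their ranks, and a token of rank $y\ge2^t$ stores, as its \emph{pointer}, the string of the token of rank $y-2^t$.
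We have just established this for $t=0$.

To pass from $t$ to $t+1$, every unmarked token reads the mark, rank, and pointer of the token it points to. Marked tokens select themselves and keep their data.
If the target is marked, the token adds $2^t$ to the target's rank and becomes marked.
Otherwise, it takes over the target's pointer.
Each round takes $O(1)$ blocks, so the whole preparation takes $O(k\kappa)$ blocks and has cost $b^{O(1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:merge}}\label{app:merge}
Take $\mcH$ from Lemma~\ref{lem:hash} with $m=b+1$.
Let $\mcA$ be the set of names.
For a prefix $v$ of some name, let $\mcA_v$ be the set of names that have $v$ as a prefix.
Call $v$ \emph{good} if some map in $\mcH$ is injective on $\mcA_v$, and let $\varphi_v$ be the first such map.
Every $v$ with $|\mcA_v|\le K$ is good. In particular, every name is good.

Let $a_i'$ be the shortest good prefix of $a_i$, and put $\lambda_i=\varphi_{a_i'}(a_i)$.
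By minimality, no new name is a proper prefix of another.
The pair $(a_i',\lambda_i)$ depends only on $a_i$, and it determines $a_i$ because $\varphi_{a'_i}$ is injective on $\mcA_{a_i'}$.
This proves the first property.

If the empty string is good, there is only one new name.
Otherwise, deleting the last bit of a new name gives a string $v$ that is not good, so $|\mcA_v|>K$.
For each of the $b$ possible lengths of $v$, the sets $\mcA_v$ are disjoint, so there are fewer than $A/K$ such strings.
Each has two one-bit extensions.
Hence there are at most $2bA/K\le A/\sqrt K$ new names.

It remains to compute $a'_i$ and $\lambda_i$.
Each token first picks out the values $\varphi(a_i)$ from its stored list.
For each $0\le s\le b$ and each $\varphi\in\mcH$, side by side, we then apply Lemma~\ref{lem:gather} twice.
First, token $i$ selects the tokens $j$ that share its first $s$ bits and satisfy $\varphi(a_j)=\varphi(a_i)$.
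It raises a flag if their names are not all equal.
Second, it takes the OR of these flags over all tokens that share its first $s$ bits.

Suppose that $s$ is at most the length of $a_i$, and let $v$ consist of the first $s$ bits of $a_i$.
No name is a proper prefix of $v$, so the names of the tokens whose strings extend $v$ form exactly the set $\mcA_v$.
The OR therefore vanishes exactly when $\varphi$ is injective on $\mcA_v$.
A constant-depth circuit now selects the least good $s$ and the first suitable $\varphi$.
Since $b\le K$, the total cost is $K^{O(1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:simulate}}\label{app:simulate}
In this proof, implied constants depend on the format.
A finite monoid is \emph{aperiodic} if each element $\tau$ satisfies $\tau^{t+1}=\tau^t$ for some $t$.
In a fixed aperiodic monoid, the product of $N$ elements is computed by circuits of constant depth and size polynomial in $N$ \citep{chandra,barrington}.

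Following \citet{li2024}, we apply this to the monoid generated by the maps $s\mapsto s\oplus a$ on $\eF$.
We check aperiodicity because our model has non-finite values.
Let $\tau$ be a composition of such maps.
If all its summands are finite, then $\tau$ fixes NaN and is a monotone map of the finite chain $\F\cup\{\pm\infty\}$, so its iterates stabilize.
Otherwise, $\tau$ takes values in $\{\pm\infty,\mathrm{NaN}\}$ and sends each of these three elements to itself or to NaN, so $\tau^3=\tau^2$.
Thus left-to-right sums have circuits of constant depth and polynomial size.
So do maxima, which depend only on the set of values that occur.
All other operations have a bounded number of input bits. We define them arbitrarily where the model leaves them undefined.

Consider $2n-1$ \emph{slots} holding
\[
\bz_1,\dots,\bz_{n-1},\ \bz_0,\ \bz_1,\dots,\bz_{n-1}.
\]
The middle slot is always \emph{active}.
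The left copy of $\bz_j$ is active if $y_j=1$, and the right copy is active if $y_j=0$.
The active slots spell out $X(\by)$.

The circuit keeps a hidden state for every slot.
The initial states are constants.
It evaluates each layer at all slots, replacing the terms of inactive keys by $0$ in sums and by $-\infty$ in maxima.
For a causally masked head, it treats the slots to the right of the query as inactive too.
By (F2) and induction on the layers, the state of each active slot equals the state of the corresponding token in the evaluation of $f(X(\by))$.
Finally, the circuit evaluates the first output row at the middle slot and compares it with $1$.

Each block takes constant depth and size $(nw)^{O(1)}$.
Moving negations to the inputs and arranging the gates in alternating layers multiplies the depth by $O(1)$ and the size by $O(L)$. \qed

\subsection{Proof of Corollary~\ref{cor:remove}}\label{app:remove}
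Run the blocks constructed for Theorem~\ref{thm:long}.
Afterwards, each token holds its original input and, in later coordinates, its column of $\pos_n$. We may take these bits to be stored in order.
Let $y$ be a coordinate of the input map of $g$ applied to these data.
By (F2), two neurons compute $\rho(y)$ and $\rho(-y)$, so one feed-forward layer writes $y=\rho(y)\ominus\rho(-y)$ into a fresh coordinate.
Doing this for all coordinates takes at most $w$ fresh coordinates and $2w$ neurons.
We then apply the blocks and the output map of $g$ to these coordinates, with zero weights elsewhere.
All values are finite, so the padding only inserts zero terms into sums, and the output is unchanged by (F2). \qed

\end{document}
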